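# A SHORT PROOF OF THE SHORACK–WELLNER THEOREM FOR THE UNIFORM EMPIRICAL PROCESS INDEXED BY INTERVALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shorack and Wellner (1982) determined which weights $q$ permit convergence of the uniform empirical process over intervals of length at least $\varepsilon n^{-1}\log n$. The weights are continuous, positive on $(0,1)$, nondecreasing on $[0,\frac12]$ and symmetric about $\frac12$. We give a short proof of both directions of their theorem, using neither binomial exponential bounds nor strong approximation. Gaussian symmetrization replaces the empirical process by Brownian motion evaluated at the empirical df. The crude form of Lévy's modulus, which we also prove, then gives a quadratic inequality for the expected supremum. The proof shows that convergence for one $\varepsilon$ implies convergence for all. As an application, the same time change yields the Chibisov–O'Reilly theorem for these weights.

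*Key words and phrases.* Weighted empirical process, intervals, Gaussian symmetrization, time change, Lévy's modulus.

## 1. The main results

For each $n$, let $\Gamma_n$ be the empirical df of $n$ independent Uniform$(0,1)$ rv's, and put $U_n(t)\equiv n^{1/2}[\Gamma_n(t)-t]$. Write $\|\cdot\|$ for the supremum norm on $[0,1]$. We assume throughout that these processes share a probability space with a Brownian bridge $U$ such that

$$\|U_n-U\|\to_p0. \tag{1.1}$$

The Skorokhod construction is one example. Let $Q^*$ consist of the continuous $q\ge0$ that are positive on $(0,1)$, $\nearrow$ on $[0,\frac12]$, and satisfy $q(t)=q(1-t)$.

Let $\mathscr C$ be the class of intervals $C=(s,t]$ with $0\le s<t\le1$, and set $|C|\equiv t-s$ and $f(C)\equiv f(t)-f(s)$. The subclass $\mathscr C(a)$ consists of the intervals with $|C|\ge a$, and the subclass $\mathscr E$ of those with $s=0$ or $t=1$. For $\mathscr A\subset\mathscr C$ put

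$$\|f/q\|_{\mathscr A}\equiv\sup_{C\in\mathscr A}\frac{|f(C)|}{q(|C|)},\qquad \|f/q\|_0^\delta\equiv\sup_{0<t\le\delta}\frac{|f(t)|}{q(t)},$$

with $0/0\equiv0$. By right continuity, each supremum that we use can be taken over a fixed countable set.

**Convergence over intervals.** The equivalence of (i) and (iii) below is Theorem 1.2 of Shorack and Wellner (1982). Our proof gives (ii) as well.

**THEOREM 1.1.** *Let $q\in Q^*$ and assume* (1.1). *Consider the assertion*

$$\|(U_n-U)/q\|_{\mathscr C(\varepsilon n^{-1}\log n)}\to_p0\quad\text{as } n\to\infty. \tag{1.2}$$

*The following are equivalent:*

(i) *Assertion* (1.2) *holds for every $\varepsilon>0$.*

(ii) *Assertion* (1.2) *holds for some $\varepsilon>0$.*

(iii) *$q^2(t)/[t\log(1/t)]\to\infty$ as $t\downarrow0$.*

**Inequalities.** Let $B$ be a standard Brownian motion on $[0,\infty)$, independent of the sample. Our starting point is Gaussian symmetrization, written as a time change.

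**INEQUALITY 1.1.** *If $\mathscr A\subset\mathscr C$ is countable and $q(|C|)>0$ for $C\in\mathscr A$, then*

$$E\|U_n/q\|_{\mathscr A}\le\sqrt{2\pi}\,E\|(B\circ\Gamma_n)/q\|_{\mathscr A}. \tag{1.3}$$

To use it we need one classical fact about $B$ and one about $\Gamma_n$. Define

$$w(t)\equiv[t\log(e/t)]^{1/2},\qquad L\equiv\|B/w\|_{\mathscr C},\qquad V_n\equiv\sup_{0<t\le1}\Gamma_n(t)/t,$$

with $w(0)\equiv0$. The two facts are

$$EL<\infty\qquad\text{and}\qquad EV_n^{1/2}\le2. \tag{1.4}$$

They are weak forms of results of Lévy (1937) and Daniels (1945), and both are proved in Section 3. On $(0,1]$ the function $w$ is $\nearrow$ and $w(t)/t^{1/2}$ is $\searrow$. Hence, for $s,t\in[0,1]$,

$$w(s)\le v^{1/2}w(t)\quad\text{whenever } s\le vt \text{ and } v\ge1. \tag{1.5}$$

**INEQUALITY 1.2.** *Let $K\equiv\sqrt{2\pi}\,EL$. For all $n\ge1$ and $0<a\le1$,*

$$E\|U_n/w\|_{\mathscr C(a)}\le K+K^2\left(\frac{\log(e/a)}{na}\right)^{1/2} \tag{1.6}$$

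*and*

$$E\|U_n/w\|_{\mathscr E}\le4K. \tag{1.7}$$

The idea behind (1.6) is that the supremum controls itself. By (1.3) and (1.5), its mean is bounded in terms of the *square root* of the largest ratio $\Gamma_n(C)/|C|$. That ratio is in turn at most a *linear* function of the supremum. The resulting bound stays finite as $n\to\infty$ when $a=\varepsilon n^{-1}\log n$, which accounts for the cutoff in (1.2).

**Earlier work.** Shorack and Wellner start from a martingale version of Bennett's binomial bound. They partition the lengths of the intervals geometrically and their positions on a finer grid, regularize $q$, and treat two ranges of short intervals separately. Long intervals are handled through their proof of the point theorem, and necessity through the Chung–Erdős–Sirao test. None of these steps is needed here. We do keep two of their observations: a long interval can be traded for its complement, and necessity comes from the bound $U_n(C)\ge-n^{1/2}|C|$.

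Extensions to rectangles, based on exponential inequalities, appear in Einmahl (1987) and Einmahl, Ruymgaart and Wellner (1988). Alexander (1987) treats weighted processes on Vapnik–Červonenkis classes. Giné and Koltchinskii (2006) treat classes of functions by slicing and Talagrand's inequality. Interval results also follow from strong approximation; see Csörgő, Csörgő, Horváth and Mason (1986, Theorem 4.6.1 and Remark 4.6.1) and the account in Necir (2026). That route is quick once the Komlós–Major–Tusnády theorem is granted, but that theorem then carries the difficulty.

Our ingredients are old. For Gaussian symmetrization see Giné and Zinn (1984) and Ledoux and Talagrand (1991, Chapters 4 and 6). Marcus and Zinn (1984) applied symmetrization to weighted empirical df's, and the identification of the Gaussian multiplier process with $B\circ\Gamma_n$ is folklore. Solving a quadratic inequality for an expected supremum is familiar from Rudelson (1999) and Giné and Koltchinskii (2006). Our contribution is to combine these devices with the weight $w$, so that all lengths above the cutoff are bounded at once.

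The proof of Theorem 1.1 occupies Sections 3 and 4. It takes for granted only Jensen's inequality, Doob's maximal inequality, and the following elementary facts about independent $N(0,1)$ rv's:

$$P(|Z_1|>x)\le2e^{-x^2/2}\ \text{ for } x\ge0,\qquad \max_{j\le m}Z_j\big/(2\log m)^{1/2}\to_p1. \tag{1.8}$$

We do not reprove the exponential inequalities or the almost sure bounds of Shorack and Wellner.

## 2. An application

For the process indexed by points, Brownian scaling can take the place of (1.5). This gives the theorem of Chibisov (1964) and O'Reilly (1974) in its upper-class form. Nothing in this section is used later.

**THEOREM 2.1.** *Let $q\in Q^*$. For all $n\ge1$ and $0<\delta\le\frac12$,*

$$E\|U_n/q\|_0^\delta\le2\sqrt{2\pi}\,E\|B/q\|_0^\delta. \tag{2.1}$$

*Under* (1.1), *we have $\|(U_n-U)/q\|\to_p0$ if and only if*

$$B(t)/q(t)\to0\quad\text{a.s. as } t\downarrow0. \tag{2.2}$$

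**PROOF.** Let $B^*(t)\equiv\max_{s\le t}|B(s)|$, so that $|B(\Gamma_n(t))|\le B^*(V_nt)$. Given the sample, $B^*(V_n\,\cdot)$ has the law of $V_n^{1/2}B^*$. Also $\|B^*/q\|_0^\delta=\|B/q\|_0^\delta$, because $q$ is $\nearrow$. Thus (1.3) and (1.4) give (2.1).

Assume (2.2). By Fernique (1970), the supremum of the absolute values of a countable centered Gaussian family has finite mean if it is a.s. finite. Hence $E\|B/q\|_0^{1/2}<\infty$, and dominated convergence gives $E\|B/q\|_0^\delta\to0$ as $\delta\downarrow0$. Since $B(t)-tB(1)$ is a bridge independent of $B(1)$, Jensen's inequality gives $E\|U/q\|_0^\delta\le E\|B/q\|_0^\delta$. Now use (2.1) and (1.1) in

$$\|(U_n-U)/q\|_0^{1/2}\le\|U_n/q\|_0^\delta+\|U/q\|_0^\delta+\|U_n-U\|/q(\delta),$$

letting first $n\to\infty$ and then $\delta\downarrow0$. Symmetry handles $[\frac12,1]$.

Conversely, assume the convergence. To the left of the smallest observation $U_n\le0$, so

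$$\limsup_{t\downarrow0}U(t)/q(t)\le\|(U_n-U)/q\|\quad\text{for every } n.$$

The left side is therefore a.s. at most $0$. As $-U$ is also a bridge, $U(t)/q(t)\to0$ a.s. The variances $t(1-t)/q^2(t)$ of these normal rv's must then tend to $0$. Hence $t/q(t)\to0$, and (2.2) follows because $B(t)-tB(1)$ is a bridge. $\square$

**REMARK ON (2.2).** By the law of the iterated logarithm, (2.2) holds if $q^2(t)/[t\log\log(1/t)]\to\infty$. Theorem 1.1 of Shorack and Wellner states that this condition is also necessary, which is known to fail on $Q^*$; compare Csörgő, Csörgő, Horváth and Mason (1986).

For an example, let $t_k\equiv\exp(-e^{k^3})$ and take $q\in Q^*$ equal to $kt_k^{1/2}$ on $[2t_{k+1},t_k]$. The ratio above equals $1/k$ at $t_k$. Yet on $[2t_{k+1},2t_k]$ we have $|B|/q\le B^*(2t_k)/(kt_k^{1/2})$. These bounds have summable second moments, so (2.2) holds. The interval theorem is not affected.

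## 3. Proof of the inequalities

**PROOF OF INEQUALITY 1.1.** Write $N(f)\equiv\|f/q\|_{\mathscr A}$. Let $\xi_1,\dots,\xi_n$ be the sample, put $f_i\equiv n^{-1/2}1_{[\xi_i,1]}$, and let the $f_i'$ come from an independent sample. Let $Z_1,\dots,Z_n$ be independent $N(0,1)$ rv's, independent of both samples, with signs $\sigma_i$. Then

$$
\begin{aligned}
EN(U_n)&\le EN\Big(\sum(f_i-f_i')\Big)=EN\Big(\sum\sigma_i(f_i-f_i')\Big)\\
&\le2EN\Big(\sum\sigma_if_i\Big)\le\sqrt{2\pi}\,EN\Big(\sum Z_if_i\Big).
\end{aligned}
$$

The first step is Jensen's inequality in the $f_i'$, and the equality holds because each $f_i-f_i'$ is symmetric. The last step is Jensen's inequality in the $|Z_i|$, which are independent of the signs and have mean $(2/\pi)^{1/2}$.

Given the sample, both $\sum Z_if_i$ and $B\circ\Gamma_n$ are step functions that start at $0$ and make independent $N(0,1/n)$ jumps at the sample points. They therefore have the same law. $\square$

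**PROOF OF (1.4).** Both arguments are standard. Let $M$ be the supremum of $|B(D)|/w(|D|)$ over the dyadic intervals $D=((j-1)2^{-k},j2^{-k}]$ in $(0,1]$. For $x\ge2$, (1.8) gives

$$P(M>x)\le\sum_{k\ge0}2^{k+1}(e2^k)^{-x^2/2}\le4e^{-x^2/2},$$

so $EM<\infty$. An interval $C$ with dyadic rational endpoints is the disjoint union of its maximal dyadic subintervals, and there are at most two of these of each length. Since $w(st)\le w(s)w(t)$ for $s,t\in(0,1]$,

$$|B(C)|\le2M\sum_{j\ge0}w(2^{-j}|C|)\le2M\,w(|C|)\sum_{j\ge0}w(2^{-j}).$$

The last series converges, and continuity extends the bound to all $C$. Thus $EL<\infty$.

Given $\{\Gamma_n(u):u\ge t\}$, the observations in $(0,t]$ are uniform on that interval. Hence $\Gamma_n(t)/t$ is a nonnegative reverse martingale with mean $1$. Doob's inequality gives $P(V_n>x)\le1/x$, and so $EV_n^{1/2}\le1+\int_1^\infty x^{-2}dx=2$. $\square$

**PROOF OF INEQUALITY 1.2.** The quantity $(B\circ\Gamma_n)(C)$ is an increment of $B$ over a subinterval of $[0,1]$ of length $\Gamma_n(C)$. Its absolute value is thus at most $L\,w(\Gamma_n(C))$. Since $L$ is independent of the sample, (1.3) and (1.5) yield

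$$E\|U_n/w\|_{\mathscr A}\le K\,E\left[\Big(1\vee\sup_{C\in\mathscr A}\frac{\Gamma_n(C)}{|C|}\Big)^{1/2}\right]. \tag{a}$$

For the intervals $(0,t]$, the right side is $K\,EV_n^{1/2}\le2K$. By reflection the same bound holds for the intervals $(t,1]$. This proves (1.7).

Now let $R\equiv\|U_n/w\|_{\mathscr C(a)}$ and $\kappa\equiv[\log(e/a)/(na)]^{1/2}$. The mean $r\equiv ER$ is finite, because $R\le n^{1/2}/w(a)$. Since $w(t)/t$ is $\searrow$, every $C\in\mathscr C(a)$ satisfies

$$\frac{\Gamma_n(C)}{|C|}=1+\frac{U_n(C)}{n^{1/2}|C|}\le1+\frac{w(a)}{n^{1/2}a}R=1+\kappa R. \tag{b}$$

Inserting (b) into (a) and applying Jensen's inequality, we get

$$r^2\le K^2(1+\kappa r). \tag{c}$$

Either $r\le K$, or division of (c) by $r$ gives $r\le K+K^2\kappa$. This proves (1.6). $\square$

## 4. Proof of Theorem 1.1

For a given $\varepsilon>0$ and large $n$, write

$$a_n\equiv\varepsilon n^{-1}\log n,\qquad\Delta_n\equiv U_n-U,\qquad D_n\equiv\|\Delta_n/q\|_{\mathscr C(a_n)}.$$

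Condition (iii) says that $w(t)/q(t)\to0$ as $t\downarrow0$. Trivially (i) implies (ii).

**Sufficiency: (iii) implies (i).** Fix $\varepsilon>0$ and put $T_n\equiv\|\Delta_n/w\|_{\mathscr C(a_n)\cup\mathscr E}$. The bridge $U$ has the law of $B(t)-tB(1)$, where $|B(1)|\le L$ and $t\le w(t)$. Hence $E\|U/w\|_{\mathscr C}\le2EL$. Since $\log(e/a_n)/(na_n)\to1/\varepsilon$, Inequality 1.2 gives

$$\limsup_{n\to\infty}ET_n<\infty. \tag{a}$$

Let $0<\delta<\frac12$ and $\eta(\delta)\equiv\sup_{0<t\le\delta}w(t)/q(t)$. Take $C=(s,t]\in\mathscr C(a_n)$.

- If $|C|\le\delta$, then $|\Delta_n(C)|\le T_n\eta(\delta)q(|C|)$.
- If $\delta<|C|<1-\delta$, then $|\Delta_n(C)|\le2\|\Delta_n\|$ and $q(|C|)\ge q(\delta)$.
- If $|C|\ge1-\delta$, then $\Delta_n(C)=-\Delta_n(0,s]-\Delta_n(t,1]$. Hence $|\Delta_n(C)|\le2T_nw(1-|C|)\le2T_n\eta(\delta)q(|C|)$, by the symmetry of $q$.

Therefore

$$D_n\le2\eta(\delta)T_n+2\|\Delta_n\|/q(\delta). \tag{b}$$

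By (1.1) and Markov's inequality, for each $x>0$,

$$\limsup_{n\to\infty}P(D_n>x)\le4x^{-1}\eta(\delta)\limsup_{n\to\infty}ET_n.$$

By (a) and (iii), the right side tends to $0$ as $\delta\downarrow0$.

**Necessity: (ii) implies (iii).** Suppose $D_n\to_p0$ for one $\varepsilon$. Put $b_n\equiv(4n)^{-1}\log n$ and $c_n\equiv a_n+b_n$, and take $n$ so large that $c_n\le\frac12$.

For $0\le s\le\frac12$, the interval $C=(s,s+b_n]$ is the difference of $(s,s+c_n]$ and $(s+b_n,s+c_n]$. Both belong to $\mathscr C(a_n)$, so $\Delta_n(C)\le2D_nq(c_n)$. On the other hand, $\Gamma_n(C)\ge0$ gives $\Delta_n(C)\ge-U(C)-n^{1/2}b_n$. Thus

$$2D_nq(c_n)\ge Y_n-n^{1/2}b_n,\qquad\text{where } Y_n\equiv\max_{0\le j\le1/(2b_n)}\{-U(jb_n,(j+1)b_n]\}. \tag{c}$$

Represent $U$ in law as $B(t)-tB(1)$. Then $Y_n$ becomes $b_nB(1)$ plus the maximum of $\lfloor1/(2b_n)\rfloor+1$ independent $N(0,b_n)$ rv's. By (1.8), $Y_n/w(b_n)\to_p\sqrt2$. Also $n^{1/2}b_n/w(b_n)\to\frac12$.

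After division by $w(b_n)$, the right side of the inequality in (c) therefore tends in probability to $\sqrt2-\frac12>0$. Since $D_n\to_p0$, this forces

$$q(c_n)/w(b_n)\to\infty. \tag{d}$$

Finally, $c_n\downarrow0$ for $n\ge3$. If $c_n\le t\le c_{n-1}\le\frac12$, the monotonicity of $q$ and (1.5) give

$$\frac{q(t)}{w(t)}\ge\Big(\frac{b_n}{c_{n-1}}\Big)^{1/2}\frac{q(c_n)}{w(b_n)}.$$

Since $b_n/c_{n-1}\to1/(1+4\varepsilon)$, condition (iii) follows from (d). $\square$
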